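# THE DUSSAULT–MARCOTTE METHOD WITHOUT STRICT COMPLEMENTARITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The method of Dussault and Marcotte solves a variational inequality over a polytope by decreasing the gap function along directions obtained from linear programs. Its quadratic convergence was established under strong monotonicity and strict complementarity. We determine what remains when the second assumption is removed, for strongly monotone mappings with Lipschitz Jacobian. The method then always converges linearly, and examples with quadratic mappings show that it need not do better. A different stepsize rule, which holds back a fraction $g^\gamma$ of the step when the gap is $g$, restores multistep quadratic convergence if $\gamma\le 1/(25m)$, where $m$ is the number of constraints. This threshold has the right order: on cubes of dimension at least three, convergence can be merely linear for every $\gamma>1/(m-2)$.

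Keywords: variational inequalities, gap function, degeneracy, lower bounds.

## RÉSUMÉ

Nous étudions la méthode de Dussault et Marcotte sur un polytope, pour une application fortement monotone à jacobienne lipschitzienne, sans supposer la stricte complémentarité. La convergence est toujours au moins linéaire, et des exemples montrent qu'elle peut n'être que linéaire. Un amortissement du pas, d'exposant suffisamment petit, rétablit une convergence quadratique en plusieurs pas. Nous déterminons, à un facteur constant près, le plus grand exposant admissible.

## 0. INTRODUCTION

This paper concerns the rate of convergence of the modified Newton method of Dussault and Marcotte [2], [14] for variational inequalities over a polytope.

That method replaces Newton's subproblem by a linear program. It takes the unit step if this halves the gap function, and searches along the direction otherwise. Under strong monotonicity and a geometric form of strict complementarity (see also [3]), the linear program eventually returns the Newton point and the unit step is eventually accepted. Newton's method itself converges quadratically without strict complementarity (Josephy [10], Bonnans [1]), so one might expect the assumption to be removable.

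Other schemes do dispense with it. They include the path search of Ralph [15] and the LP-Newton method (Facchinei, Fischer and Herrich [4], Fischer et al. [5]), which also solves one linear program per iteration. These schemes use different subproblems and merit functions. Recent work on the Frank–Wolfe iteration for variational inequalities (Hough [8], Harks [7]) concerns a linear program that does not involve the Jacobian. We know of no earlier determination of the rate of the method of [2] on nonlinear degenerate problems.

We show that the assumption cannot be removed, for two independent reasons.

1. The linear program may never return the Newton point. The iterates then circle the solution from one edge of the polytope to another, with unit steps and at a linear rate. This occurs for quadratic mappings arbitrarily close to the identity, and from an open set of starting points.
2. The linear program may always return the Newton point, while the exact search stops short of it forever. This is a persistent form of the effect discovered by Maratos [12].

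We then prove that these examples describe the worst case: for a strongly monotone mapping with Lipschitz Jacobian, convergence is always linear. The proof rests on one property of the linear program. It can return a point far from the solution only by leaving a constraint that is almost tight at the current iterate.

This property also suggests a remedy. A step that stops short of its target preserves some of the slack gained earlier, as in interior point methods (Wright [16]). We combine this device with a two-sided test of Goldstein's type [6]. Under the same hypotheses, the number of iterations needed to reach a gap $\varepsilon$ on a given problem drops to $O(\log\log(1/\varepsilon))$. Our lower bounds show that the damping exponent has the best possible order in the number of constraints. They also show that, if extremal solutions of the linear programs are used, no stepsize rule can guarantee to square the gap in fewer than $n$ iterations in dimension $n$.

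## 1. Problem definition

Let $\Phi=\{x\in\mathbb R^n: Bx\le b\}$ be a polytope with $m$ constraints and diameter $D>0$. Let $F$ be continuously differentiable near $\Phi$, with values in $\mathbb R^n$. Its Jacobian $J(x)$ has the gradients of the $F_i$ as rows. Norms are Euclidean. The problem is to find $x^*\in\Phi$ such that
$$(x^*-z)^TF(x^*)\le 0\qquad\text{for all }z\in\Phi. \tag{1}$$
Its solutions are the zeros in $\Phi$ of the nonnegative *gap function*
$$g(x)=\max_{z\in\Phi}\,(x-z)^TF(x).$$

**Definition 1.** Hypothesis (H) holds if $J$ is Lipschitz on $\Phi$, with constant $L$, and there is $\alpha>0$ such that
$$(x-z)^T(F(x)-F(z))\ge\alpha\|x-z\|^2\qquad\text{for all }x,z\in\Phi.$$
The mapping is *monotone* if this inequality holds with $\alpha=0$.

Under (H) the solution is unique, and $v^TJ(x)v\ge\alpha\|v\|^2$ for $x\in\Phi$ and $v\in\Phi-\Phi$. Taking $z=x^*$ in the definition of $g$, and using the Lipschitz continuity of $g$, we obtain a constant $C$ such that
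$$\alpha\|x-x^*\|^2\le g(x)\le C\|x-x^*\|. \tag{2}$$

**Definition 2** ([2]). Under (H), *strict complementarity* holds if $(z-x^*)^TF(x^*)>0$ for every $z\in\Phi$ outside the smallest face containing $x^*$.

Strict complementarity is not assumed below. In all our examples $x^*=0$ is a boundary point and $F(0)=0$, so it fails.

## 2. A reformulation of the linear subproblem

Fix $x\in\Phi$ and write $u(y)=F(x)+J(x)(y-x)$. The subproblem of [2] is
$$\min_{y\in\Phi,\ \mu\ge0}\ y^T[F(x)+J(x)^Tx]+b^T\mu\qquad\text{s.t.}\quad u(y)+B^T\mu=0. \tag{3}$$
We denote by $LA(x)$ the $y$-part of an optimal solution. In [2] the solution is required to be extremal. Only Proposition 6 uses this requirement, and the other results hold for every optimal solution.

By linear programming duality, the least value of $b^T\mu$ for given $y$ is $\max_{z\in\Phi}(-z^Tu(y))$. Hence, up to an additive constant, (3) amounts to minimizing over $\Phi$ the convex function
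$$h(y)=y^TF(x)+\max_{z\in\Phi}\,(x-z)^Tu(y). \tag{4}$$
When $\Phi$ is a box $\prod_i[l_i,r_i]$, we have, with $u=u(y)$ and $a^\pm=\max\{\pm a,0\}$,
$$h(y)=y^TF(x)+\sum_i\big[(x_i-l_i)u_i^++(r_i-x_i)u_i^-\big]. \tag{5}$$

Put $\ell(y)=h(y)-x^TF(x)$, so that $\ell(x)=g(x)$. A *Newton point* $NEW(x)$ is a solution of (1) with $F$ replaced by $u(\cdot)$.

**Proposition 1.** Let $F$ be monotone with $L$-Lipschitz Jacobian, and let $K=\max_\Phi\|J\|+DL/2+1$. Then
$$\ell(LA(x))\le0,\qquad |g(z)-\ell(z)|\le K\|z-x\|^2\quad(z\in\Phi). \tag{6}$$
Consequently, for $d=LA(x)-x$ and $0\le\theta\le1$,
$$g(x+\theta d)\le(1-\theta)g(x)+K\theta^2\|d\|^2. \tag{7}$$

*Proof.* For $\bar y=NEW(x)$, the maximum in (4) is attained at $z=\bar y$. Therefore
$$\ell(LA(x))\le\ell(\bar y)=-(\bar y-x)^TJ(x)(\bar y-x)\le0.$$
Next, write $g(z)=(z-x)^TF(z)+\max_{z'\in\Phi}(x-z')^TF(z)$. This gives
$$|g(z)-\ell(z)|\le\|z-x\|\,\|F(z)-F(x)\|+D\,\|F(z)-u(z)\|,$$
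which proves (6). Inequality (7) follows from (6) and the convexity of $\ell$. ∎

## 3. Two linear approximation algorithms

Both algorithms start from any $x^0\in\Phi$ and set
$$y^k=LA(x^k),\qquad d^k=y^k-x^k,\qquad x^{k+1}=x^k+\theta_kd^k.$$
We write $g_k=g(x^k)$. If a solution is reached, the sequence is continued as a constant. The algorithms differ only in the stepsize, whose description omits the index $k$.

**Algorithm A** (Dussault and Marcotte [2])

> IF $g(y)\le\frac12g(x)$ THEN $\theta=1$
>
> ELSE $\theta$ minimizes $g(x+\theta d)$ over $[0,1]$.

**Algorithm B** (with exponent $\gamma>0$)

> Let $\tau=\min\{\frac12,\ g(x)^\gamma\}$.
>
> IF $g(y)\le\tau g(x)$ THEN $\theta=1$ (*unit step*)
>
> ELSE IF $g(\tau x+(1-\tau)y)\le\frac{1+\tau}2g(x)$ THEN $\theta=1-\tau$ (*damped step*)
>
> ELSE choose $\theta\in(0,1-\tau)$ (*search step*) such that
> $$(1-\tfrac34\theta)g(x)\le g(x+\theta d)\le(1-\tfrac14\theta)g(x). \tag{8}$$

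**Proposition 2.** Let $F$ be monotone with Lipschitz Jacobian. Both algorithms are well defined and decrease $g$ strictly until a solution is reached, and $g_k\to0$. Moreover, when $g_k>0$:

1. Algorithm A satisfies
$$g_{k+1}\le\Big(1-\min\Big\{\frac12,\frac{g_k}{4K\|d^k\|^2}\Big\}\Big)g_k. \tag{9}$$
If $g_{k+1}>g_k/2$, it also satisfies $\theta_k\|d^k\|^2\ge g_k/(10K)$.
2. Every search step of Algorithm B satisfies $\theta_k\|d^k\|^2\ge g_k/(4K)$.

*Proof.* Minimizing the right side of (7) gives (9), which implies $g_k\to0$. If $g_{k+1}>g_k/2$, then $\theta=\theta_k>0$ is an exact minimizer. Let $\theta'=(1-\theta)\theta+\theta\le\min\{1,2\theta\}$. By convexity and (6), $\ell(x+\theta'd)\le(1-\theta)\ell(x+\theta d)$. Two further applications of (6) yield
$$g_{k+1}\le g(x+\theta'd)\le(1-\theta)g_{k+1}+5K\theta^2\|d\|^2.$$
This proves the first assertion.

For Algorithm B, consider the quotient $[g(x)-g(x+\theta d)]/[\theta g(x)]$. It is continuous for $\theta>0$, and by (7) its lower limit at $0$ is at least one. If the damped step is rejected, its value at $1-\tau$ is below $\frac12$. Hence (8) has solutions.

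The left inequality of (8), together with (7), gives the second assertion. A search step therefore reduces $g$ by at least $g_k^2/(16KD^2)$. The other steps reduce it by at least $g_k/4$. ∎

## 4. Lower bounds

We begin with a planar example in which the iterates can be written down exactly.

**Proposition 3.** Let $\Phi=[0,1]^2$, $0<\rho\le\frac12$, $0<\eta\le\frac1{10}$, and
$$F_1(x)=x_1-\eta x_1(\rho x_1+x_2),\qquad F_2(x)=x_2-\eta x_2(\rho x_2+x_1).$$
Then (H) holds. From $x^0=(t,0)$ with $0<t<1$, Algorithm A generates
$$(t,0),\ (0,\rho t),\ (\rho^2t,0),\ (0,\rho^3t),\ \dots$$

*Proof.* We have $\|J-I\|\le3\eta$, which gives (H). At $x=(t,0)$,
$$u_1=(1-2\eta\rho t)y_1+\eta t(\rho t-y_2),\qquad u_2=(1-\eta t)y_2\ge0.$$
By (5), $h(y)=F_1(x)y_1+tu_1^++(1-t)u_1^-$. This function is nonnegative and vanishes only at $y=(0,\rho t)$.

Since $F\ge0$ on $\Phi$, we have $g(z)=z^TF(z)$. Thus $g(y)\le t^2/4\le g(x)/2$, and the unit step is taken. The claim follows by symmetry and induction. ∎

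In higher dimensions this behavior survives perturbations of both the starting point and the stepsizes. The larger the dimension, the more damping it withstands.

**Proposition 4.** Let $n\ge3$, $\gamma>1/(2n-2)$, $0<\rho\le\frac14$, $0<\eta\le1/(4n)$ and $\zeta=\eta\rho^2/8$. On $\Phi=[0,1]^n$, with indices taken modulo $n$, define
$$F_j(x)=x_j-\eta x_j(\rho x_j+x_{j+1})+\zeta\sum_{l\ne j}x_l^2 .$$
Then (H) holds. Moreover, there is a set $W\subset\Phi\setminus\{0\}$, with interior points arbitrarily close to $0$, that has the following property. If $x\in W$ and $1-g(x)^\gamma\le\theta\le1$, then $x'=x+\theta(LA(x)-x)$ satisfies
$$x'\in W,\qquad \tfrac12\rho^2g(x)\le g(x')\le5\rho^2g(x). \tag{10}$$
In particular, from every $x^0\in W$, both Algorithm A and Algorithm B with exponent $\gamma$ satisfy $g_k\ge(\rho^2/2)^kg_0$ for all $k$.

*Proof.* The absolute row and column sums of $J-I$ are at most $n\eta$. Thus $\|J-I\|\le n\eta\le\frac14$, and (H) holds. Since $F\ge0$, we have $g(x)=x^TF(x)=\|x\|^2+O(\|x\|^3)$.

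Put $\beta=1/(n-1)<2\gamma$. Let $W_i$ consist of the points $x\in\Phi$ such that
$$0<t:=x_i<\bar t,\qquad x_{i+1}\le\eta t^2/4,\qquad x_{i-l}\le t^{1+l\beta}\quad(1\le l\le n-2).$$
Set $W=\bigcup_iW_i$, with $\bar t$ to be taken small. By symmetry we may assume $x\in W_1$. All asymptotic estimates below are uniform over $W_1$ as $t\to0$. In particular, $x_j=o(t)$ for $j\ne1$.

With $a_j=1-\eta(2\rho x_j+x_{j+1})=1-O(t)$, we have
$$u_j(y)=a_jy_j+\eta x_j(\rho x_j+x_{j+1}-y_{j+1})+\zeta\sum_{l\ne j}x_l(2y_l-x_l), \tag{11}$$
$$h(y)=\sum_j\big[F_j(x)y_j+x_ju_j^++(1-x_j)u_j^-\big].$$
All terms of $h$ are nonnegative. Furthermore, $F_1(x)\ge a_1t$, and $F_j(x)\ge x_j/2+\zeta t^2$ for $j\ne1$. Let $y=LA(x)$.

*First step: the size of $y$.* Consider the point $\hat y$ with $\hat y_1=0$ and $\hat y_j=2\zeta t^2$ for $j\ne1$. By (11), $u_1(\hat y)=\eta\rho t^2+o(t^2)$, and $u_j(\hat y)=\zeta t^2+o(t^2)$ for $j\neq1$. Hence
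$$h(y)\le h(\hat y)=\eta\rho t^3+o(t^3). \tag{12}$$
The lower bounds on $F(x)$ give $y_1=O(t^2)$ and $\|y\|=O(t)$. Substituting in (11), we obtain
$$u_1=a_1y_1+\eta t(\rho t-y_2)+o(t^2),\qquad u_j=a_jy_j-\zeta t^2+o(t^2)\quad(j\ne1). \tag{13}$$

*Second step: the coordinate $y_2$.* For $t\le\frac12$,
$$h(y)\ge a_1ty_1+(1-t)u_1^-\ge t(a_1y_1-u_1).$$
By (12) and (13), $y_2\le2\rho t+o(t)$.

If $u_1$ were positive, increasing $y_2$ would change $h$ at a rate of at most
$$F_2(x)+x_2-\eta t^2+o(t^2)\le(\eta/2+\zeta-\eta)t^2+o(t^2)<0.$$
This contradicts optimality. So $u_1\le0$, and (13) completes the estimate
$$\rho t-o(t)\le y_2\le2\rho t+o(t). \tag{14}$$

*Third step: the remaining coordinates.* Let $j\notin\{1,2\}$, and suppose that $y_j>0$ and $u_j>0$. Decreasing $y_j$ reduces the $j$-th term of $h$ at a rate of at least $F_j(x)\ge x_j/2+\zeta t^2$. By (11), the other terms increase at a total rate of at most
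$$2n\zeta x_j+\eta x_{j-1}^2\le x_j/2+o(t^2),$$
where we used $j-1\ne1$. This again contradicts optimality. Thus $y_j=0$ or $u_j\le0$, and in both cases
$$y_j\le\zeta t^2+o(t^2). \tag{15}$$

*Fourth step: invariance.* We have $1-\theta\le g(x)^\gamma=o(t^\beta)$. The new coordinate $t'=x'_2$ satisfies the bounds (14), so $t'$ is of order $t$ and $0<t'<t$. For $1\le l\le n-2$ we have $l\beta<1$, and therefore
$$x'_{2-l}\le o(t^\beta)\,t^{1+(l-1)\beta}+O(t^2)=o(t^{1+l\beta}).$$
Finally, $x_3=x_{1-(n-2)}\le t^{2-\beta}$. By (14) and (15),
$$x'_3\le\zeta t^2+o(t^2)\le\eta\,t'^2/4.$$
Hence $x'\in W_2$ if $\bar t$ is small. Since $g(x')/g(x)=(t'/t)^2(1+o(1))$, (10) follows.

We may also require $g^\gamma\le\frac12$ on $W$. As $5\rho^2<\frac12$, Algorithm A takes only unit steps on $W$, and Algorithm B takes only unit or damped steps. Thus (10) applies at every iteration. ∎

One might try to avoid these examples by always performing the exact search. The next result shows that this fails too, even when the direction is Newton's.

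**Proposition 5.** Let $1<p\le2$ and $0<a\le1$. Put
$$\varphi(t)=|t|^p,\qquad\psi(t)=\varphi(t)+at^2,\qquad H=\frac{10}{a(p-1)}.$$
Choose $\bar t\in(0,\frac14]$ with $\psi'(\bar t)\le1$. On $\Phi=[0,\bar t]\times[-1,1]\times[0,H]$, let
$$F(x)=\big(x_1,\ \ x_2-x_3-\varphi(x_1),\ \ x_2+x_3-\psi(x_1)\big).$$
This mapping is strongly monotone. From $x^0=(t_0,\psi(t_0),0)$ with $0<t_0\le\bar t$, Newton's method reaches the solution in two steps. From the same point, Algorithm A always performs the exact search, always has $LA(x^k)=NEW(x^k)$, and generates points $x^k=(t_k,\psi(t_k),0)$ such that:

1. $t_k=(1+a)^{-k}t_0$ if $p=2$;
2. $t_k\ge c\,(k+1)^{-1/(2-p)}$ for some $c>0$ if $p<2$.

*Proof.* Since $0\le\varphi'\le\psi'\le1$ on $[0,\bar t]$,
$$v^TJv=\|v\|^2-v_1(\varphi'v_2+\psi'v_3)\ge\tfrac14\|v\|^2.$$
Let $x=(t,\psi(t),0)$ with $0<t\le\bar t$. Then $F(x)=(t,at^2,0)$ and $t^2\le g(x)\le3t^2$. Write $T(r)=\varphi(t)+\varphi'(t)(r-t)$.

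*The direction.* We have $u_1=y_1$ and $u_2=y_2-y_3-T(y_1)$. Up to a constant, (5) therefore reads
$$\big(2t+at^2\varphi'(t)\big)y_1+at^2y_3+(1+x_2+at^2)u_2^++(1-x_2-at^2)u_2^-+Hu_3^- .$$
All five coefficients are positive. The first four terms vanish together only at $\bar y=(0,T(0),0)$. At that point $u=(0,0,at^2)$, so the fifth term vanishes too, and $LA(x)=NEW(x)=\bar y$.

The linearization of $F$ at $\bar y$ vanishes at the origin, so $NEW(\bar y)=0$. Also $F_3(\bar y)=-(p-1)t^p$, so $g(\bar y)\ge10t^2>g(x)$. Algorithm A thus rejects the unit step.

*The search.* Parametrize the segment by $z(r)=(r,\ T(r)+atr,\ 0)$, $0\le r\le t$. Taylor's formula gives $\varphi(r)-T(r)=(t-r)^2\omega(r)$, where
$$\omega(r)=\int_0^1\xi\,\varphi''\big(r+\xi(t-r)\big)\,d\xi.$$
The function $\omega$ is nonincreasing, because $p\le2$. Along the segment,
$$F_3=ar(t-r)-(\varphi(r)-T(r)),\qquad F_2=F_3+ar^2=atr-(\varphi(r)-T(r)).$$
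The function $F_3$ is concave in $r$, is negative at $0$, and vanishes at $t$ with negative slope. It has a unique zero $\bar r\in(0,t)$, which satisfies
$$(t-\bar r)\,\omega(\bar r)=a\bar r. \tag{16}$$

On $[\bar r,t]$ we have $F_3\ge0$ and $F_2>0$, so $g=r^2+(1+z_2)F_2$. Both $z_2$ and $F_2$ increase with $r$, and hence so does $g$.

Now let $r<\bar r$. By (16) and the monotonicity of $\omega$,
$$-F_3\ge a(t-r)\Big[\frac{(t-r)\bar r}{t-\bar r}-r\Big]=at(\bar r-r)\frac{t-r}{t-\bar r}\ge at(\bar r-r).$$
Put $G(r)=r^2\big(1+a(1+z_2(r))\big)$. Then $G(\bar r)=g(z(\bar r))$, and $G'\le7t$ on $[0,t]$. Testing the gap with the vertex $(0,-1,H)$ gives
$$g(z(r))\ge G(r)+(H-2)|F_3|\ge g(z(\bar r))+\big((H-2)a-7\big)t(\bar r-r)>g(z(\bar r)).$$
The unique minimizer is therefore $z(\bar r)=(\bar r,\psi(\bar r),0)$.

*The rate.* If $p=2$, then $\omega=1$, and (16) gives $\bar r=t/(1+a)$.

If $p<2$, then $\omega\ge\varphi''(t)/2$, and (16) gives $t_{k+1}\ge t_k(1-Ct_k^{2-p})$ with $C=2a/(p(p-1))$. If the decreasing sequence $t_k$ has a positive limit, there is nothing to prove. Otherwise $t_{k+1}^{p-2}\le t_k^{p-2}+2C$ for large $k$, and summation gives the claim. ∎

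*Remark.* The same iterates arise if the direction is computed from the linearized variational inequality, as in [13], and followed by an exact search on $g$. Δ

Our last lower bound applies to every stepsize rule. It uses the familiar sparsity bound for Frank–Wolfe methods on a simplex (Jaggi [9], Lan [11]). Here the simplex is produced by subproblem (3), arbitrarily close to the solution.

**Proposition 6.** Let $\Phi=[0,1]^n$ and $F(x)=(1-\eta\,e^Tx)x$, where $e=(1,\dots,1)^T$ and $0<\eta\le1/(4n)$. Then (H) holds. Let $x^0=(t,0,\dots,0)$ with $0<t<1$. Suppose that each $y^k$ comes from an extremal solution of (3) at $x^k$, and that $x^{k+1}$ is any point in the convex hull of $x^0,y^0,\dots,y^k$. Then
$$g_k\ge\frac{g_0}{k+1}\qquad(0\le k\le n-1).$$

*Proof.* Hypothesis (H) follows from $\|J-I\|\le2n\eta$. Put $\kappa=1-\eta t$. Suppose that $e^Tx=t$ and that $x$ has a zero coordinate. Then
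$$u(y)=\kappa y+\eta(t-e^Ty)x,\qquad h(y)=\kappa x^Ty+\sum_i[x_iu_i^++(1-x_i)u_i^-].$$
The nonnegative function $h$ vanishes exactly on the nonempty simplex $\{y\ge0: x^Ty=0,\ e^Ty=t\}$.

On this simplex the optimal multipliers are unique: they equal $\kappa y$ for the lower bounds and $0$ for the upper bounds. Thus extremal solutions of (3) correspond to vertices of the simplex, which have one nonzero coordinate.

By induction, for $k\le n-1$ the point $x^k$ has coordinate sum $t$ and at most $k+1$ nonzero coordinates. Consequently $g_k=\kappa\|x^k\|^2\ge\kappa t^2/(k+1)$. ∎

## 5. Convergence analysis

Throughout this section (H) holds. Since the minimization of (4) commutes with translations, we take $x^*=0$ and write $F^*=F(0)$. The letters $c$ and $C$ denote positive constants that depend only on the problem.

Let $s_i(z)=b_i-B_iz$ be the slack of constraint $i$. Slacks are affine and nonnegative on $\Phi$, so for $j<k$,
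$$s_i(x^k)\ \ge\ \theta_j\,s_i(y^j)\prod_{j<l<k}(1-\theta_l). \tag{17}$$
We first prove the property of the linear program announced in the introduction.

**Proposition 7.** There are positive constants $r_0,c_0,C_0$ with the following property. If $x\in\Phi$, $0<\|x\|\le r_0$, and $y=LA(x)$ satisfies $\|y\|\ge\|x\|^{3/2}$, then for some constraint $i$,
$$s_i(y)\ge c_0\|y\|,\qquad s_i(x)\le C_0\Big(g(x)+\frac{\|x\|^3}{\|y\|}\Big). \tag{18}$$

*Proof.* Define
$$\sigma(w)=\max_{z\in\Phi}(-w^Tz)\ge0,\qquad Q=\{w: w^Tz\ge0\text{ for all }z\in\Phi\}.$$
The cone $Q$ contains $F^*$ and is generated by the vectors $-B_i^T$ with $b_i=0$. A polyhedron coincides locally with its tangent cone. So there is $\delta>0$ such that
$$\delta\frac z{\|z\|}\in\Phi\quad(0\ne z\in\Phi),\qquad F^*+\delta\frac{w-F^*}{\|w-F^*\|}\in Q\quad(F^*\ne w\in Q). \tag{19}$$
The distance from $w$ to $Q$ is the maximum of $-w^Tz$ over the vectors $z$ of norm at most one in the cone generated by $\Phi$. The first part of (19) therefore implies, for all $w$,
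$$-w^Tz\le\sigma(w)\|z\|/\delta\quad(z\in\Phi),\qquad\operatorname{dist}(w,Q)\le\sigma(w)/\delta. \tag{20}$$
By monotonicity, $0\le x^TF^*\le x^TF(x)$. Since $g(x)=x^TF(x)+\sigma(F(x))$, both $x^TF^*$ and $\sigma(F(x))$ are at most $g(x)$.

*Comparison with the Newton point.* For every $z$,
$$u(z)-F^*=J(x)z+r,\qquad\|r\|\le L\|x\|^2/2, \tag{21}$$
where $r=F(x)-J(x)x-F^*$. Let $\bar y=NEW(x)$ and $\bar u=u(\bar y)$. From $\bar y^T\bar u\le0\le\bar y^TF^*$ we get $\alpha\|\bar y\|\le\|r\|$. So $\|\bar y\|$ and $\|\bar u-F^*\|$ are at most $C\|x\|^2$.

Write $u=u(y)$. As $\sigma(\bar u)=-\bar y^T\bar u$, the inequality $h(y)\le h(\bar y)$ becomes
$$y^TF(x)+x^T(u-F^*)+\sigma(u)\le\bar y^T(F(x)-\bar u)+x^T(\bar u-F^*)\le C\|x\|^3.$$
Applying (20) to the first term, we find
$$x^T(u-F^*)+\sigma(u)\le E:=g(x)\|y\|/\delta+C\|x\|^3. \tag{22}$$

*Construction of a multiplier.* Take $r_0\le\min\{1,\delta\}$. By (21), $\|u-F^*\|\le C\|y\|$. Then (2) and (22) give $\sigma(u)\le C\|x\|\|y\|$.

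Let $F^*+v$ be the projection of $u$ on $Q$. By (20) and (21),
$$\|v-J(x)y\|\le\|r\|+\sigma(u)/\delta\le C\|x\|^{1/2}\|y\|.$$
For $r_0$ small enough it follows that
$$y^Tv\ge\tfrac\alpha2\|y\|^2,\qquad\tfrac\alpha2\|y\|\le\|v\|\le C\|y\|.$$
In addition, (20) and (22) give
$$x^Tv\le x^T(u-F^*)+\|x\|\sigma(u)/\delta\le E.$$
By (19), the vector $\lambda=F^*+\delta v/\|v\|$ belongs to $Q$. The preceding estimates show that
$$\|\lambda\|\le C,\qquad\lambda^Ty\ge c\|y\|,\qquad\lambda^Tx\le C\big(g(x)+\|x\|^3/\|y\|\big).$$

*Choice of the constraint.* By Carathéodory's theorem, $\lambda$ is a nonnegative combination of linearly independent generators of $Q$. There are finitely many such families, so we can write
$$\lambda^Tz=\sum_{i:\,b_i=0}\mu_is_i(z),\qquad0\le\mu_i\le C.$$
Some index satisfies $\mu_is_i(y)\ge c\|y\|/m$. Since $\mu_i\le C$ and $s_i(y)\le C\|y\|$, both $\mu_i$ and $s_i(y)/\|y\|$ are bounded below by positive constants. Finally, $s_i(x)\le\lambda^Tx/\mu_i$. ∎

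When Proposition 7 applies at an iteration, we fix one such constraint and say that the iteration *selects* it. A selection adds slack to that constraint, and accumulated slack prevents further selections.

**Proposition 8.** There are positive constants $R,\varepsilon_0$ and an integer $N_0$ such that, whatever the stepsizes in $[0,1]$, no $N_0$ consecutive iterations all satisfy
$$0<g_k\le\varepsilon_0,\qquad g_{k+1}\le g_k,\qquad\theta_k\|d^k\|^2\ge\frac{g_k}{10K},\qquad\|y^k\|\ge R\sqrt{g_k}. \tag{23}$$

*Proof.* Let $R>4/\sqrt\alpha$, and consider an iteration satisfying (23). By (2), $\|x^k\|$ and $\|x^{k+1}\|$ are at most $\sqrt{g_k/\alpha}$. Hence $\|y^k\|/2\le\|d^k\|\le2\|y^k\|$, and
$$\theta_k\|y^k\|\ge\frac{g_k}{20KD},\qquad\theta_k=\frac{\|x^{k+1}-x^k\|}{\|d^k\|}\le\frac4{R\sqrt\alpha}.$$
For small $\varepsilon_0$, Proposition 7 applies. Since $\|x^k\|^3/\|y^k\|\le g_k/\alpha$, the selected constraint satisfies
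$$\theta_ks_i(y^k)\ge c_1g_k,\qquad s_i(x^k)\le C_1g_k,$$
with positive constants $c_1,C_1$ independent of $R$.

Choose an integer $q>2C_1/c_1$ and put $N_0=mq+1$. Then take $R$ so large that $(1-4/(R\sqrt\alpha))^{N_0}\ge\frac12$.

Among $N_0$ consecutive iterations satisfying (23), some constraint $i$ is selected at least $q+1$ times. Let $k$ be its last selection. Each earlier selection $j$ contributes to $s_i(x^k)$ the separate term displayed in (17), which is at least $c_1g_j/2\ge c_1g_k/2$. Thus $s_i(x^k)\ge qc_1g_k/2>C_1g_k$, a contradiction. ∎

**Proposition 9.** There is $\rho_0<1$ such that Algorithm A satisfies $g_{k+N_0}\le\rho_0g_k$ for all $k$.

*Proof.* If $g_k>\varepsilon_0$, apply (9) with $\|d^k\|\le D$. Suppose that $g_k\le\varepsilon_0$ and $g_{k+N_0}>0$. By Propositions 2 and 8, one of the next $N_0$ iterations, say $j$, either halves the gap or has $\|y^j\|<R\sqrt{g_j}$. In the latter case $\|d^j\|^2\le(R+\alpha^{-1/2})^2g_j$, and (9) reduces the gap by a fixed factor. ∎

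We now turn to Algorithm B.

**Proposition 10.** Let $0<\gamma\le1/(25m)$. There are an integer $N_1$ and $\varepsilon_1\in(0,1)$ such that Algorithm B satisfies
$$g_{k+N_1}\le g_k^{1+\gamma/2}\qquad\text{whenever }g_k\le\varepsilon_1.$$

*Proof.* Put $\bar\theta=\alpha/(16K)$ and $\bar\pi=\alpha/(64K)$. Choose an integer $q$ with $(1-\bar\theta)^q<\bar\pi$, and set
$$N_2=(q+2)N_0,\qquad N_1=(m+1)N_2.$$
Renumber the iterations so that $g_0=\varepsilon>0$, and suppose that
$$g_k>\varepsilon^{1+\gamma/2}\qquad(0\le k\le N_1). \tag{24}$$
We derive a contradiction for all sufficiently small $\varepsilon$. Only iterations $k<N_1$ are considered. For these, $\varepsilon^{4\gamma/3}\le\tau_k\le\varepsilon^\gamma$. A unit step would contradict (24), so
$$1-\theta_k\ge\varepsilon^{4\gamma/3}. \tag{25}$$

Call an iteration *heavy* if $\theta_k\|y^k\|\ge\varepsilon^{2/3}$, and *light* otherwise. Consider a run of consecutive light iterations that starts at $j$, and put $\pi_k=\prod_{j\le l<k}(1-\theta_l)$. Within the run, $\|x^k\|\le\pi_k\|x^j\|+N_1\varepsilon^{2/3}$. For small $\varepsilon$ this gives
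$$\|x^k\|^2\le(2/\alpha)\,\pi_k^2\,g_j+\varepsilon^{1+2\gamma}. \tag{26}$$
The steps of the run fall into three cases.

*First case: damped steps.* After a damped step $\pi_k\le\varepsilon^\gamma$. For the rest of the run, therefore,
$$\|x^k\|^2\le C\varepsilon^{1+2\gamma}. \tag{27}$$
A second damped step, being light, would have $\|y^k\|\le2\varepsilon^{2/3}$. By (7) it would give $g_{k+1}\le\varepsilon^{1+\gamma}+C\varepsilon^{1+2\gamma}$, contrary to (24). So the run contains at most one damped step.

*Second case: search steps with $\|y^k\|\le\|x^k\|$.* Proposition 2 gives $\theta_k\|x^k\|^2\ge g_k/(16K)$. Using (2), we deduce
$$\theta_k\ge\bar\theta,\qquad\|x^k\|^2\ge g_k/(16K).$$
By (24) and (27), such a step cannot come after the damped step. All earlier steps of the run are thus search steps, and the left inequality of (8) gives $g_k\ge\pi_kg_j$. Now (26) implies
$$\frac{g_k}{16K}\le\frac2\alpha\pi_kg_k+\varepsilon^{1+2\gamma}.$$
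By (24), the last term is at most $g_k/(32K)$ for small $\varepsilon$. Hence $\pi_k\ge\bar\pi$. It follows that the run contains at most $q$ steps of this case. Their factors $1-\theta_k$, with the last one omitted, have product at least $\bar\pi$.

*Third case: search steps with $\|y^k\|>\|x^k\|$.* Here $\theta_k\|y^k\|^2\ge g_k/(16K)$. Since the step is light, $\|y^k\|\ge g_k/(16K\varepsilon^{2/3})$. By (24), for small $\varepsilon$,
$$\frac{\|y^k\|}{\sqrt{g_k}}\ge\frac{\varepsilon^{\gamma/4-1/6}}{16K}\ge R,\qquad\theta_k\le16K\varepsilon^{1/3-\gamma/2}.$$
By Proposition 8, fewer than $N_0$ of these steps occur consecutively. For small $\varepsilon$, the product of all their factors $1-\theta_k$ is at least $\frac12$.

Combining the three cases, a light run has length at most
$$(q+1)+(q+2)(N_0-1)<N_2.$$
We apply (25) to its damped step and to its last step of the second case, if they exist, and obtain
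$$\prod_{k\text{ in the run}}(1-\theta_k)\ge\tfrac12\bar\pi\,\varepsilon^{8\gamma/3}. \tag{28}$$

There are consequently at least $m+1$ heavy iterations. Proposition 7 applies to each, since $\|x^k\|^{3/2}\le C\varepsilon^{3/4}\le\varepsilon^{2/3}$. Two of the first $m+1$, say $j<k$, select the same constraint $i$. Between them lie at most $m$ light runs and at most $m-1$ heavy iterations. By (17), (18), (25) and (28),
$$c_0(\bar\pi/2)^m\,\varepsilon^{2/3+4\gamma m}\ \le\ s_i(x^k)\ \le\ C\big(\varepsilon+\varepsilon^{3/2-2/3}\big)\ \le\ 2C\varepsilon^{5/6}.$$
But $\frac23+4\gamma m\le\frac23+\frac4{25}<\frac56$, so this is impossible for small $\varepsilon$. ∎

The upper and lower bounds can now be stated together.

**Theorem.** Let $F$ be strongly monotone with Lipschitz Jacobian on a polytope in $\mathbb R^n$ with $m$ constraints. Strict complementarity is not assumed. The constants below may depend on the problem and on $\gamma$, but not on the starting point.

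1. Algorithm A converges linearly: $g_{k+N_0}\le\rho_0g_k$ for all $k$, for some $N_0$ and $\rho_0<1$.
2. If $0<\gamma\le1/(25m)$, Algorithm B converges from every starting point. Moreover, there are $N$ and $\varepsilon_1>0$ such that $g_{k+N}\le g_k^2$ whenever $g_k\le\varepsilon_1$.

These assertions have the following limits.

3. The convergence of Algorithm A can be merely linear, from an open set of starting points, for quadratic mappings arbitrarily close to the identity on a cube. For other quadratic mappings, on boxes in $\mathbb R^3$, its ratio can be arbitrarily close to one. For every $\nu\in(0,1)$, assertion 1 fails if the Jacobian is only assumed Hölder continuous of exponent $\nu$.
4. For every even $m\ge6$ and every $\gamma>1/(m-2)$, there is a problem with a quadratic mapping on which Algorithm B converges merely linearly from an open set of starting points.
5. If extremal solutions of (3) are used, no stepsize rule satisfies the inequality of assertion 2 with $N<n$ on all problems in dimension $n$.

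*Proof.* Assertion 1 is Proposition 9. Assertion 2 follows from Propositions 2 and 10, with $N=N_1\lceil\ln2/\ln(1+\gamma/2)\rceil$.

Assertion 3 follows from Proposition 4 with $\eta$ small, and from Proposition 5, first with $p=2$ and $a$ small and then with $p=1+\nu$. Assertion 4 is Proposition 4 with $m=2n$. Assertion 5 follows from Proposition 6 on letting $t\to0$. ∎

*Remarks.*

1. By (2), assertion 2 gives $\|x^{k+2N}-x^*\|\le C\|x^k-x^*\|^2$ for large $k$. On a given problem, Algorithm B thus reaches accuracy $\varepsilon$ in $O(\log\log(1/\varepsilon))$ iterations. As in [2], an iteration consists of one subproblem (3) and the evaluations of $g$ that its stepsize requires.

2. Both parts of the original stepsize rule had to be changed. Proposition 4, with $\rho$ small, defeats every rule that accepts the unit step whenever it reduces the gap by a fixed factor. Proposition 5 defeats the exact search.

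3. Algorithm B retains the local behavior of Algorithm A under strict complementarity. In that case it is shown in [2] (Proposition 7 and the proof of Proposition 8) that $LA(x)=NEW(x)$ and $g(x)\ge c\|x-x^*\|$ near $x^*$. By (7), $g(LA(x))\le Cg(x)^2$, so for $\gamma<1$ Algorithm B eventually takes only unit steps. Δ

## 6. Conclusion

For strongly monotone mappings with Lipschitz Jacobian on a polytope, the worst-case convergence of the Dussault–Marcotte method without strict complementarity is exactly linear. Multistep quadratic convergence can be recovered with the same linear program and with a decreasing gap, provided that the stepsizes do not approach one too quickly. The largest admissible damping exponent is of order $1/m$. We have not determined the least number of iterations needed to square the gap. With extremal solutions it is at least $n$ in the worst case, while our upper bound depends on the data of the problem.
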